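# The Optimal Size Ratio for One-Exact Approximate Pareto Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Bökler, Chimani, and Jasper (ESA 2026) compute one-exact $(1,(1+\varepsilon)\beta_2,\dots,(1+\varepsilon)\beta_d)$-Pareto sets for a fixed number $d$ of objectives, using an oracle for $\boldsymbol\beta$-RelaxedDualRestrict. Let $\lambda_i=\log_{1+\varepsilon}\beta_i$. For $d=2$, their set is at most $2\lceil\lambda_2\rceil+2$ times as large as a smallest set of the same accuracy, and their lower bound is about half of this. For $d\ge3$, they give no relative size guarantee.

We determine the optimal ratio exactly for every fixed $d$, provided that $d=2$ or all $\beta_i>1$. Suppose that objective $i\ge2$ takes values in $[1,U_i]$ with $U_i\ge(1+\varepsilon)\beta_i^3$, and let $N_i=\lceil\log_{1+\varepsilon}(U_i/\beta_i)\rceil$. Then the ratio is
$$\prod_{i=2}^d N_i-\prod_{i=2}^d\bigl(N_i-\lceil2\lambda_i\rceil\bigr)+1,$$
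which equals $\lceil2\lambda_2\rceil+1$ for $d=2$. A deterministic framework attains it in polynomial time, with the same oracle and the same accuracy. No algorithm that accesses the instance only through the oracle does better, even with randomization and unlimited time. Unless $\mathbf P=\mathbf{NP}$, no polynomial-time algorithm of any kind does better on a specially constructed problem whose oracle runs in polynomial time. For $d=2$, we also obtain the ratio $\lceil2\lambda_2\rceil+2$ with only $\mathcal O(\lambda_2+\log N_2)$ oracle calls per solution of a smallest set.

**2012 ACM Subject Classification** Theory of computation → Approximation algorithms analysis

**Keywords and phrases** multiobjective optimization, one-exact Pareto sets, minimum cardinality, oracle lower bounds

## 1 Introduction

When a decision is judged by several criteria, there is rarely a single best choice. An instance $(X,\boldsymbol f)$ of a *multiobjective optimization* (MOO) problem consists of a set $X$ of feasible solutions, usually given implicitly, and positive objectives $\boldsymbol f=(f_1,\dots,f_d)$. We minimize all objectives; one that should be maximized is replaced by its reciprocal. As there may be exponentially many optimal trade-offs, one settles for a *$\boldsymbol\mu$-Pareto set*. This is a set $\mathcal P\subseteq X$ such that every $z\in X$ has an $x\in\mathcal P$ with $f_i(x)\le\mu_if_i(z)$ for all $i$. It is *one-exact* if $\mu_1=1$. A decision maker has to inspect $\mathcal P$, so it should be not much larger than necessary.

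Papadimitriou and Yannakakis [8] proved that approximate Pareto sets of polynomial size exist for fixed $d$. Guarantees relative to a smallest such set were studied by Vassilvitskii and Yannakakis [10], Koltun and Papadimitriou [6], Diakonikolas and Yannakakis [4], and Bazgan et al. [1]. For implicitly given biobjective problems, the optimal ratio is 3 or 2, depending on the approximate oracle [4, 10]. For more objectives, the algorithms of [4, 10] return sets that are less accurate than the set they are compared to. Herzel et al. [5] gave the first general frameworks for one-exact sets. They achieve the optimal ratio 2 for $d=2$ and show that their oracle permits no constant ratio for $d\ge3$. These oracle-based results need oracles of arbitrarily high accuracy, which **APX**-hard auxiliary problems lack unless $\mathbf P=\mathbf{NP}$.

Bökler, Chimani, and Jasper [3] removed this requirement. Their oracle may exceed the budget for objective $i$ by a factor $\beta_i$ that the algorithm cannot choose. For objective values of $M$ bits, they compute a $(1,(1+\varepsilon)\beta_2,\dots,(1+\varepsilon)\beta_d)$-Pareto set with $\mathcal O((M/\log(1+\varepsilon))^{d-1})$ solutions and oracle calls [3, Thm. 6]. Write $\lambda_i=\log_{1+\varepsilon}\beta_i$. For $d=2$, they prove the size ratio $2\lceil\lambda_2\rceil+2$ [3, Thm. 15] and a lower bound of essentially $\lfloor\lambda_2\rfloor+1$ [3, Thm. 16]. To our knowledge, these are the best bounds for this oracle. For $d\ge3$, we know of no nontrivial ratio that holds for an inexact oracle without giving up accuracy.

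**Contribution.** We give one framework for all fixed $d$ and show that its size ratio is exactly optimal if $d=2$ or all $\beta_i>1$ (Theorems 8 and 11). The oracle and the accuracy are those of [3].

- For $d=2$, we lower the ratio to $\lceil2\lambda_2\rceil+1$ and raise the lower bound to the same value. If we allow the ratio to be one larger, which is still no worse than in [3], then $\mathcal O(\lambda_2+\log(2+M/\log(1+\varepsilon)))$ oracle calls per solution of a smallest set suffice (Corollary 10).
- For $d\ge3$ and constants $\varepsilon>0$ and $\beta_i>1$, the optimal ratio is $\Theta(M^{d-2})$. We give its exact value in terms of the ranges of the objectives.
- Unless $\mathbf P=\mathbf{NP}$, the same lower bound holds on an artificial problem for all polynomial-time algorithms, whether or not they use the oracle (Theorem 12). Under the same assumption, the factor $1+\varepsilon$ in the accuracy cannot be removed in general (Proposition 14).

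If $d\ge3$ and some $\beta_i=1$, we still obtain a relative size guarantee, but we do not claim that it is optimal.

Our framework sweeps through one objective at a time. It alternates between long *gaps*, which it treats recursively, and thin *slabs*, which it covers with the grid of [3, 5]. Every slab is charged to a solution of a smallest set. This extends the staying-ahead arguments used for biobjective greedy algorithms [4, 5, 6, 10] to a recursion over the objectives. The nested partition it produces resembles the jagged partitions used in load balancing [7].

## 2 Preliminaries

Let $d\ge2$ be fixed and $X\neq\emptyset$. Unless stated otherwise, $i$ ranges over $\{2,\dots,d\}$, vectors are indexed by this set, and they are compared componentwise. We say that $x$ *$(1,\boldsymbol\mu)$-approximates* $z$ if $f_1(x)\le f_1(z)$ and $f_i(x)\le\mu_if_i(z)$ for all $i$.

Objective values are polynomial-time computable rationals whose numerators and denominators are at most $2^M$. After scaling, $1\le f_i\le U_i$ for known rationals $U_i\le4^M$. The quotient of two values of an objective is unaffected by scaling and has denominator at most $4^M$.

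▶ **Definition 1** ($\boldsymbol\beta$-RelaxedDualRestrict [3]). *Let $\boldsymbol\beta\ge\mathbf 1$ be a known rational vector, which may depend on the instance. A solution $z$ meets a budget vector $\boldsymbol b$ if $f_i(z)\le b_i$ for all $i$. Given $\boldsymbol b$, the oracle returns an $x\in X$ such that $f_i(x)\le\beta_ib_i$ for all $i$, and $f_1(x)\le f_1(z)$ for every $z$ that meets $\boldsymbol b$. If no solution meets $\boldsymbol b$, it may return NO instead.*

Fix a rational $\varepsilon>0$. We call a set *valid* if it is a $(1,(1+\varepsilon)\boldsymbol\beta)$-Pareto set, and write $\mathcal P^{\min}$ for a smallest valid set. We assume $U_i>(1+\varepsilon)\beta_i$, since otherwise objective $i$ has no effect on validity and can be dropped. *Polynomial time* means polynomial in the input size, $M$, and $1/\varepsilon$, counting an oracle call as one step.

Our proofs allow a more general benchmark. Let $\boldsymbol\gamma\ge\mathbf 1$ be rational with $\beta_i\gamma_i>1$ for all $i$. Let $\mathcal P^*$ be a smallest $(1,\boldsymbol\gamma)$-Pareto set and $t^*=|\mathcal P^*|$. The *standard benchmark* is $\boldsymbol\gamma=(1+\varepsilon)\boldsymbol\beta$, for which $t^*=|\mathcal P^{\min}|$. Define
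$$N_i=\Bigl\lceil\log_{1+\varepsilon}\frac{U_i}{\beta_i}\Bigr\rceil\ge2,\qquad \rho_i=\min\bigl\{\lceil\log_{1+\varepsilon}(\beta_i\gamma_i)\rceil,\,N_i\bigr\}-1,$$
$$R(\boldsymbol N,\boldsymbol\rho)=\prod_iN_i-\prod_i(N_i-\rho_i)+1 .$$
Let $N=\max_iN_i\in\mathcal O(M/\log(1+\varepsilon))$. For the standard benchmark, $\rho_i\le\lceil2\lambda_i\rceil$, with equality if $U_i\ge(1+\varepsilon)\beta_i^3$.

## 3 A Framework with Optimal Size Ratio

The framework has three parameters: a rational step $\theta\ge1+\varepsilon$, an integer precision $\kappa\ge0$, and integer slab widths $0\le r_i<N_i$. Put
$$T_i=\theta^{N_i},\qquad\tau=1+2^{-\kappa}(\theta-1).$$
The parameters are *admissible* if the following conditions hold for all $i$.

- **(P1)** For $x,z\in X$, if $f_i(x)\le\theta\beta_if_i(z)$, then $f_i(x)\le(1+\varepsilon)\beta_if_i(z)$.
- **(P2)** $\min\{\tau\beta_i\gamma_i,\,T_i\}\le\theta^{r_i+1}$.

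▶ **Lemma 2.** *There are admissible parameters of each of the following kinds.*

- *(a) $\boldsymbol r=\boldsymbol\rho$, with $\theta$ and $\kappa$ computable in polynomial time and $\kappa$ polynomially bounded.*
- *(b) $\boldsymbol r=\boldsymbol\rho$ and $\theta=1+\varepsilon$, with $\kappa$ depending only on $\varepsilon,\boldsymbol\beta,\boldsymbol\gamma$, provided that no $\log_{1+\varepsilon}(\beta_i\gamma_i)$ is an integer.*
- *(c) $r_i=\min\{\rho_i+1,N_i-1\}$, $\theta=1+\varepsilon$, and $\kappa=0$.*

**Proof.** Condition (P2) is trivial if $r_i=N_i-1$. For every other $i$, we have $\rho_i<N_i-1$ and hence $\beta_i\gamma_i\le(1+\varepsilon)^{\rho_i+1}$. In case (c), multiplying by $\tau=\theta$ gives (P2). In case (b), the inequality is strict, so (P2) holds for large enough $\kappa$. In both cases (P1) is trivial.

For (a), let $K$ be the largest numerator of the rationals $(1+\varepsilon)\beta_i$. Put $\eta=1/(2K4^M)$ and $\theta=(1+\eta)(1+\varepsilon)$. A rational with denominator at most $4^M$ that exceeds $(1+\varepsilon)\beta_i$ does so by a factor of at least $1+2\eta$. This proves (P1). Choose the least $\kappa\ge0$ with $\tau\le1+\eta$. Then $\kappa\in\mathcal O(M+\log K)$, and for $r_i<N_i-1$ we get $\tau\beta_i\gamma_i\le(1+\eta)(1+\varepsilon)^{\rho_i+1}\le\theta^{\rho_i+1}$. ◀

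From now on, the parameters are admissible. We work with the truncated objectives $g_i=\min\{f_i,T_i\}$. For a budget vector $\boldsymbol b$, let $x(\boldsymbol b)$ be the oracle's answer after every entry $b_i\ge T_i$ has been replaced by $U_i$. Answers are stored, so $x(\boldsymbol b)$ is well defined. Let $\phi(\boldsymbol b)=f_1(x(\boldsymbol b))$, or $\phi(\boldsymbol b)=\infty$ if the answer is NO. We have:

- **(O1)** If $\phi(\boldsymbol b)<\infty$, then $f_i(x(\boldsymbol b))\le\beta_ib_i$ for all $i$.
- **(O2)** If $z\in X$ and $\boldsymbol g(z)\le\boldsymbol b$, then $\phi(\boldsymbol b)\le f_1(z)$.

For (O1), note that a replaced entry satisfies $U_i\le\beta_iT_i\le\beta_ib_i$. For (O2), note that $g_i(z)\le b_i<T_i$ implies $f_i(z)\le b_i$, so $z$ meets the modified budgets. We do not assume that $\phi$ is monotone.

We say that $\boldsymbol b$ *serves* $z$ if $\phi(\boldsymbol b)\le f_1(z)$ and $\boldsymbol b\le\theta\boldsymbol g(z)$. By (O1) and (P1), $x(\boldsymbol b)$ then $(1,(1+\varepsilon)\boldsymbol\beta)$-approximates $z$. Our task is therefore to find few budget vectors that together serve all solutions.

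For a box $B=\prod_i[l_i,h_i]$, define
$$\operatorname{Grid}(B)=\bigl\{(\theta^{k_i}l_i)_i : k_i\in\mathbb Z,\ 1\le k_i\le\lceil\log_\theta(h_i/l_i)\rceil\bigr\}.$$
An interval is *proper* if it has positive length, and a box is proper if all its intervals are. The grid of an improper box is empty. The next observation is the hyperstrip argument of [3, Lemma 5] and [5].

▶ **Observation 3.** *If $B$ is proper and $\boldsymbol g(z)\in B$, then some $\boldsymbol b\in\operatorname{Grid}(B)$ satisfies $\boldsymbol g(z)\le\boldsymbol b\le\theta\boldsymbol g(z)$. By (O2), this vector serves $z$.*

### 3.1 Multiobjective Problems

We need a version of doubling search [2] that does not rely on monotonicity.

▶ **Lemma 4.** *Let $1\le l<T_j$, and suppose that every rational $u\in(l,T_j]$ either passes or fails a given test. One can find $h\in[l,T_j]$ such that*

- ***(S1)*** *$h=l$ or $h$ passes, and*
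- ***(S2)*** *$h=T_j$ or some $u\in(h,T_j]$ with $u\le\tau h$ fails,*

*using $\mathcal O(\log(2+\log_\theta(h/l))+\kappa)$ tests.*

**Proof.** Let $u_k=\min\{\theta^kl,T_j\}$, and regard $u_0=l$ as passing. Test $u_1,u_2,u_4,\dots$ until one fails or $T_j$ passes. In the latter case, return $T_j$.

Otherwise, bisect between the last passing index and the failing index to find $k$ such that $u_k$ passes and $u_{k+1}$ fails. Then halve $[u_k,u_{k+1}]$ another $\kappa$ times, always keeping a passing left end and a failing right end. The final interval $[h,u]$ has $u-h\le2^{-\kappa}(\theta-1)u_k\le(\tau-1)h$.

In both cases, every index used is at most $\max\{1,2\log_\theta(h/l)\}$, which bounds the number of tests. ◀

Let $C_j=\prod_{i=2}^j[1,T_i]$ and $\Pi_j=\prod_{i=2}^jN_i$. Thus $C_1$ is the empty product and $\Pi_1=1$. Algorithm 1 receives a level $j\in\{1,\dots,d\}$, an integer $t\ge0$, and a proper box
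$$J=\prod_{i>j}[l_i,h_i]\subseteq\prod_{i>j}[1,T_i].$$
It tries to serve all $z$ with $\boldsymbol g(z)\in C_j\times J$. Intuitively, $t$ bounds the number of solutions of $\mathcal P^*$ that matter for $J$.

**Algorithm 1** Sweep$(j,t,J)$. At level 1, `l` and `h` are the lower and upper corners of $J$.

```
 1  if j = 1 then
 2      if φ(h) = ∞ then return ∅
 3      if t ≥ 1 and φ(θl) ≤ φ(h) then return {θl}
 4      return FAIL
 5  Q ← ∅,  l_j ← 1
 6  for a = 0, 1, ..., t do
 7      find h_j by Lemma 4, starting from l_j, where
            u passes iff Sweep(j−1, a, [l_j,u] × J) ≠ FAIL
 8      if h_j > l_j then Q ← Q ∪ Sweep(j−1, a, [l_j,h_j] × J)
 9      if h_j = T_j then return Q
10      if a = t then return FAIL
11      l_j ← min{θ^(r_j) · h_j, T_j}
12      Q ← Q ∪ Grid(C_(j−1) × [h_j,l_j] × J)
13      if l_j = T_j then return Q
```

We call the interval $[l_j,h_j]$ in line 8 the *gap* of round $a$, and the interval $[h_j,l_j]$ in line 12 its *slab*. By (S1), the call in line 8 never fails.

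The **framework** computes $Q=\text{Sweep}(d,N,J_0)$, where $J_0$ is the empty product. If this fails or $|Q|>\Pi_d$, it uses $Q=\operatorname{Grid}(C_d)$ instead. It returns
$$\mathcal P=\{x(\boldsymbol b):\boldsymbol b\in Q,\ \phi(\boldsymbol b)<\infty\}.$$

We show in turn that a successful sweep is correct, that $t=t^*$ suffices for success, and that a successful sweep returns few vectors.

▶ **Lemma 5.** *If Sweep$(j,t,J)$ returns a set $Q$, then every $z\in X$ with $\boldsymbol g(z)\in C_j\times J$ is served by a vector in $Q$.*

**Proof.** We use induction on $j$. For $j=1$, we have $\boldsymbol l\le\boldsymbol g(z)\le\boldsymbol h$, so $\phi(\boldsymbol h)\le f_1(z)<\infty$ by (O2). Hence $Q$ was returned in line 3, and $\theta\boldsymbol l$ serves $z$.

For $j\ge2$, the gaps and slabs are consecutive closed intervals leading from $1$ to $T_j>1$. So $g_j(z)$ lies in a proper one. If this is a gap, apply the induction hypothesis. If it is a slab, apply Observation 3. ◀

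For a box $J=\prod_{i>j}[l_i,h_i]$, let
$$A(J)=\{p\in\mathcal P^*: g_i(p)\le\beta_i\gamma_ih_i\text{ for all }i>j\}.$$
We call $(t,J)$ *clean* if $|A(J)|\le t$ and every $p\in A(J)$ satisfies $g_i(p)\le\theta l_i$ for all $i>j$. This notion is used only in the analysis.

▶ **Lemma 6.** *If $(t,J)$ is clean, then Sweep$(j,t,J)$ does not fail.*

**Proof.** We use induction on $j$. Let $j=1$. If $\phi(\boldsymbol h)=\infty$, line 2 returns a set. Otherwise, some $p\in\mathcal P^*$ $(1,\boldsymbol\gamma)$-approximates $x(\boldsymbol h)$, and $p\in A(J)$ by (O1). Cleanness gives $t\ge1$ and $\boldsymbol g(p)\le\theta\boldsymbol l$. By (O2), $\phi(\theta\boldsymbol l)\le f_1(p)\le\phi(\boldsymbol h)$, so line 3 returns a set.

Let $j\ge2$. Write $A(J)=\{p_1,\dots,p_s\}$ in nondecreasing order of $g_j$, where $s\le t$. We claim that at the start of round $a$,
$$a\le s\qquad\text{and}\qquad g_j(p_k)\le\theta l_j\ \text{ for all }k\le a.\tag{1}$$
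This holds for $a=0$.

Assume (1), and assume that round $a$ does not return in line 9. By (S2), Sweep$(j-1,a,J')$ fails for $J'=[l_j,u]\times J$ and some $u\le\tau h_j$. By the induction hypothesis, $(a,J')$ is not clean. We have
$$A(J')=\{p\in A(J):g_j(p)\le\beta_j\gamma_ju\}.$$
If this set were contained in $\{p_1,\dots,p_a\}$, then (1) and the cleanness of $(t,J)$ would make $(a,J')$ clean. Hence $a<s\le t$ and $g_j(p_{a+1})\le\beta_j\gamma_ju$. In particular, line 10 does not return FAIL. Since $g_j\le T_j$ and $h_j\ge1$, condition (P2) gives
$$g_j(p_{a+1})\le\min\{\tau\beta_j\gamma_j,T_j\}\cdot h_j\le\theta^{r_j+1}h_j .$$
If another round follows, it starts with $l_j=\theta^{r_j}h_j$, so (1) holds for $a+1$. Thus no round returns FAIL. ◀

To count the vectors, define
$$w(J)=\prod_{i>j}\lceil\log_\theta(h_i/l_i)\rceil\ge1,\qquad D_j=\Pi_j-\prod_{i=2}^j(N_i-r_i).$$
Then $D_1=0$, $D_d+1=R(\boldsymbol N,\boldsymbol r)$, and
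$$D_j=r_j\Pi_{j-1}+(N_j-r_j)D_{j-1}.\tag{2}$$
The next lemma uses that round $a$ recurses with parameter $a$ rather than $t$. The savings in the early rounds pay for the additive terms of the recursive calls.

▶ **Lemma 7.** *Let $j\ge2$. If $j\ge3$, assume $r_2,\dots,r_j\ge1$. If Sweep$(j,t,J)$ returns a set $Q$, then $|Q|\le t\,(w(J)D_j+1)$.*

**Proof.** Write $w=w(J)$, and let $m\le t$ be the index of the last round. Round $t$ creates no slab, so there are at most $t$ slabs. Together they contribute at most $t\,r_j\Pi_{j-1}w$ vectors.

For $j=2$, the gap of round 0 contributes nothing, and every other gap contributes at most one vector. As $D_2=r_2$, the claim follows.

For $j\ge3$, we use induction. The gap of round 0 again contributes nothing. By (2), it suffices to show that the other gaps contribute at most $m\,(w(N_j-r_j)D_{j-1}+1)$ vectors. This is clear for $m=0$, so let $m\ge1$.

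Let $\xi_a=\log_\theta(h_j/l_j)$ for the gap of round $a$, and let $n_a=\max\{1,\lceil\xi_a\rceil\}\le\xi_a+1$. Round $m$ starts at a value $l_j<T_j$ with $\log_\theta l_j=mr_j+\sum_{a=0}^{m-1}\xi_a$. Therefore
$$n_m\le\lceil N_j-\log_\theta l_j\rceil<N_j-mr_j-\sum_{a=0}^{m-1}\xi_a+1 .$$
Adding the bounds for $n_1,\dots,n_{m-1}$ gives $\sum_{a=1}^mn_a<N_j-mr_j+m$. Both sides are integers, so
$$\sum_{a=1}^mn_a\le N_j-r_j-(m-1)(r_j-1)\le N_j-r_j.\tag{3}$$

Put $y_a=wn_aD_{j-1}$. By (2) and $r_{j-1}\ge1$, we have $y_a\ge1$. By induction, the gap of round $a$ contributes at most $a(y_a+1)$ vectors. Finally,
$$\begin{aligned}\sum_{a=1}^ma(y_a+1)&=m\sum_{a=1}^my_a-\sum_{a=1}^m(m-a)y_a+\binom{m+1}2\\&\le m\sum_{a=1}^my_a-\binom m2+\binom{m+1}2=m\Bigl(\sum_{a=1}^my_a+1\Bigr).\end{aligned}$$
By (3), this is at most $m\,(w(N_j-r_j)D_{j-1}+1)$. ◀

▶ **Theorem 8.** *Let $d=2$, or let $r_i\ge1$ for all $i$. Put $\bar t=\min\{t^*,N\}$. With admissible parameters, the framework returns a valid set of size at most*
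$$L=\min\bigl\{R(\boldsymbol N,\boldsymbol r)\cdot t^*,\ \Pi_d\bigr\}$$
*and makes at most $L+\mathcal O\bigl((\bar t\,(\log(2N/\bar t)+\kappa))^{d-1}\bigr)$ oracle calls.*

*In particular, if $d=2$ or $\beta_i\gamma_i>1+\varepsilon$ for all $i$, then a valid set of size at most $R(\boldsymbol N,\boldsymbol\rho)\cdot t^*$ can be computed in polynomial time. For the standard benchmark, this condition says that $d=2$ or all $\beta_i>1$.*

**Proof.** *Validity and size.* Validity follows from Lemma 5 and Observation 3, and $|Q|\le\Pi_d$ holds by construction.

Suppose that $t^*\le N$. The pair $(t^*,J_0)$ is clean, so Sweep$(d,t^*,J_0)$ returns a set by Lemma 6. By Lemma 7, this set has at most $R(\boldsymbol N,\boldsymbol r)\,t^*$ elements. At level $d$, the parameter $t$ only determines when the sweep gives up. Hence Sweep$(d,N,J_0)$ performs the same steps and returns the same set.

Suppose that $t^*>N$. We have $R(\boldsymbol N,\boldsymbol r)\ge\Pi_{d-1}$, trivially for $d=2$ and by (2) otherwise. Hence $\Pi_d\le R(\boldsymbol N,\boldsymbol r)\,t^*$.

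*Oracle calls.* In both cases, the top-level sweep ends by round $\bar t$. So every invocation has at most $\bar t+1$ rounds. Within one invocation, the logarithmic gap lengths $\xi_a$ sum to at most $N$. By Lemma 4 and concavity of the logarithm, an invocation makes $\mathcal O(\bar t(\log(2N/\bar t)+\kappa))$ recursive calls. There are $d-1$ recursive levels, and an invocation at level 1 calls the oracle at most twice. Evaluating the final set $Q$ takes at most $L$ further calls.

*Running time.* Take the parameters of Lemma 2(a). If $\beta_i\gamma_i>1+\varepsilon$, then $r_i=\rho_i\ge1$, as required. There are polynomially many invocations, and every grid has at most $\Pi_d$ vectors. Let $q$ be the denominator of $\theta$. Each round multiplies a common denominator of the endpoints in its coordinate by at most $2^\kappa q^{\mathcal O(N)}$. There are at most $N+1$ rounds per invocation, and all values are at most $\theta^{\mathcal O(N)}$. So all numbers have polynomial length. ◀

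The parameters of Lemma 2(c) always have $r_i\ge1$. With them, the first part of Theorem 8 also covers $d\ge3$ when some $\beta_i=1$.

▶ **Corollary 9.** *Let $d\ge3$, let $\varepsilon>0$ and all $\beta_i>1$ be constants, and let all $U_i=U$. A valid set of size at most*
$$(1+o(1))\Bigl(\sum_i\lceil2\lambda_i\rceil\Bigr)(\log_{1+\varepsilon}U)^{d-2}\cdot|\mathcal P^{\min}|\qquad(U\to\infty)$$
*can be computed in polynomial time. If no $2\lambda_i$ is an integer, then $\mathcal O(N^{d-2}\min\{|\mathcal P^{\min}|,N\})$ oracle calls suffice.*

**Proof.** For the size, expand $R(\boldsymbol N,\boldsymbol\rho)$ using $N_i=\log_{1+\varepsilon}U+\mathcal O(1)$. For the calls, use Lemma 2(b), so that $\kappa$ is constant. We have $\bar t\log(2N/\bar t)\in\mathcal O(\sqrt{\bar tN})$, and $(\bar tN)^{(d-1)/2}\le\bar tN^{d-2}$ for $d\ge3$. ◀

### 3.2 Biobjective Problems

For $d=2$, we omit the index 2. Here $R(N,r)=r+1$, so the range of the objective cancels from the ratio. Theorem 8 with the three parameter choices of Lemma 2 gives the following.

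▶ **Corollary 10.** *Let $d=2$ and $\lambda=\log_{1+\varepsilon}\beta$.*

1. *A valid set of size at most $(\lceil2\lambda\rceil+1)\,|\mathcal P^{\min}|$ can be computed in polynomial time. If $\varepsilon$ and $\beta$ are constants with $2\lambda\notin\mathbb Z$, then $\mathcal O(\min\{N,\ |\mathcal P^{\min}|\log N\})$ oracle calls suffice.*
2. *For all $\varepsilon$ and $\beta$, a valid set of size at most $(\lceil2\lambda\rceil+2)\,|\mathcal P^{\min}|$ can be computed with $\mathcal O(\min\{N,\ |\mathcal P^{\min}|(\lambda+\log N)\})$ oracle calls.*

Both sets have at most $N$ elements. Keeping only one best solution per $f_1$-value also gives $|\mathcal P|\le|f_1(X)|$.

The ratio in part 1 is always strictly below the ratio $2\lceil\lambda\rceil+2$ of [3, Thm. 15]. When $2\lambda$ is an integer or just below one, part 1 may need more than the $\mathcal O(N)$ calls used there. Part 2 retains every guarantee of that theorem and adds an output-sensitive bound on the calls.

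## 4 Matching Lower Bounds

An algorithm is *generic* if it receives only $\varepsilon,\boldsymbol\beta,\boldsymbol\gamma,\boldsymbol U$, and $M$, learns about the instance only from oracle answers and their objective values, and outputs only solutions that the oracle has returned.

As in [4, 5, 10], we use instances that the oracle does not distinguish. From [3, Thm. 16] we take the idea of giving each visible solution a hidden partner that is better by the factor $\boldsymbol\beta$. We use this uncertainty twice. In one instance, a few hidden solutions make $t^*$ small. In another, the hidden solutions make every visible solution indispensable.

▶ **Theorem 11.** *Let $\boldsymbol c=\boldsymbol\rho+\mathbf 1$, and let $t\ge1$ be an integer with $t\boldsymbol c\le\boldsymbol N$. There are an instance with $t^*\le t$ and an oracle for it with the following property. Every generic algorithm that returns a valid set with probability at least $\pi$, for all instances and oracles, returns with probability at least $\pi$ a set of size*
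$$\sum_{s=0}^{t-1}R(\boldsymbol N-s\boldsymbol c,\boldsymbol\rho).$$
*The choice $t=1$ is always allowed, so no generic algorithm has a ratio below $R(\boldsymbol N,\boldsymbol\rho)$.*

**Proof.** By the definitions of $\rho_i$ and $N_i$, we have $(1+\varepsilon)^{\rho_i}<\beta_i\gamma_i$ and $\beta_i(1+\varepsilon)^{N_i-1}<U_i$. Choose a rational $\nu>1+\varepsilon$ such that
$$\nu^{\rho_i}\le\beta_i\gamma_i\quad\text{and}\quad\beta_i\nu^{N_i-1}\le U_i\qquad\text{for all }i.$$

*Indices.* We consider integer vectors $\boldsymbol k$ with $0\le k_i<N_i$. For $0\le s<t$, define the corner $\boldsymbol e_s=s\boldsymbol c+\boldsymbol\rho$ and the set
$$S_s=\{\boldsymbol k:\boldsymbol k\ge s\boldsymbol c,\ \boldsymbol k\not\ge\boldsymbol e_s\}\cup\{\boldsymbol e_s\}.$$
Then $|S_s|=R(\boldsymbol N-s\boldsymbol c,\boldsymbol\rho)$. Each $\boldsymbol k\in S_s$ has an entry $k_i<(s+1)c_i$. So the sets are disjoint, and no vector of $S_s$ is greater than or equal to a vector of a later set.

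Let $S$ be the union of these sets. List $S_0,S_1,\dots$ in this order, each by nondecreasing coordinate sum but with its corner last. Assign the values $\psi=|S|,\dots,1$ along this list. Since $\boldsymbol e_s$ is maximal in $S_s$, all $\boldsymbol k,\boldsymbol k'\in S$ satisfy
$$\boldsymbol k\le\boldsymbol k',\ \boldsymbol k\ne\boldsymbol k'\ \Longrightarrow\ \psi(\boldsymbol k)>\psi(\boldsymbol k').\tag{4}$$

*Instances.* For $\boldsymbol k\in S$, define a visible solution $x_{\boldsymbol k}$ and a hidden solution $z_{\boldsymbol k}$ by
$$f_1(x_{\boldsymbol k})=f_1(z_{\boldsymbol k})=\psi(\boldsymbol k),\qquad f_i(x_{\boldsymbol k})=\beta_i\nu^{k_i},\qquad f_i(z_{\boldsymbol k})=\nu^{k_i}.$$
All values of $f_i$ lie in $[1,U_i]$. The instance $I_{\rm few}$ contains all visible solutions and the hidden solutions $z_{\boldsymbol e_s}$. The instance $I_{\rm all}$ contains all visible and all hidden solutions. Both come with the same, sufficiently large $M$.

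*Oracle.* Given $\boldsymbol b$, consider all $\boldsymbol k\in S$ with $\nu^{k_i}\le b_i$ for every $i$. Return $x_{\boldsymbol k}$ for the one with least $\psi$, or NO if there is none. Every solution that meets $\boldsymbol b$ has such an index, so this oracle is correct for both instances.

*In $I_{\rm few}$, we have $t^*\le t$.* For $\boldsymbol k\in S_s$, we have $\psi(\boldsymbol e_s)\le\psi(\boldsymbol k)$ and $\nu^{sc_i+\rho_i}\le\gamma_i\beta_i\nu^{k_i}$. Thus $z_{\boldsymbol e_s}$ $(1,\boldsymbol\gamma)$-approximates $x_{\boldsymbol k}$, and it also approximates itself.

*In $I_{\rm all}$, a valid set of visible solutions contains all of them.* Suppose that $x_{\boldsymbol k}$ $(1,(1+\varepsilon)\boldsymbol\beta)$-approximates $z_{\boldsymbol k'}$. Then $\nu^{k_i}\le(1+\varepsilon)\nu^{k'_i}$ for all $i$, so $\boldsymbol k\le\boldsymbol k'$. Also $\psi(\boldsymbol k)\le\psi(\boldsymbol k')$. By (4), $\boldsymbol k=\boldsymbol k'$.

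A generic algorithm outputs only visible solutions. On $I_{\rm all}$, it therefore outputs all $|S|$ of them with probability at least $\pi$. Its output has the same distribution on $I_{\rm few}$. ◀

For $d=2$, the sum equals $t(\rho+1)$. So the ratio cannot be improved by allowing an additive constant.

For $d\ge3$, the standard benchmark, and constants $\varepsilon>0$ and $\beta_i>1$, we may also fix $\nu$ first and let each index range from $0$ to $n-1$. The values then have $\mathcal O(n)$ bits, while $|S_0|\in\Omega(n^{d-2})$. Together with Corollary 9, this shows that the optimal ratio in terms of the encoding length is $\Theta(M^{d-2})$.

Next, we remove the restriction to generic algorithms. We control the two groups of hidden solutions by two separate formulas. A better ratio would then make SAT P-selective, and we finish with Selman's self-reduction argument [9].

▶ **Theorem 12.** *Fix $d,\varepsilon,\boldsymbol\beta,\boldsymbol\gamma$, and $\boldsymbol U$ as in Section 2. There is a $d$-objective problem with these ranges for which feasibility, the objectives, and $\boldsymbol\beta$-RelaxedDualRestrict are computable in polynomial time, and for which the following holds. Unless $\mathbf P=\mathbf{NP}$, no deterministic polynomial-time algorithm always returns a valid set of size less than $R(\boldsymbol N,\boldsymbol\rho)\cdot t^*$.*

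**Proof.** Use the construction of Theorem 11 with $t=1$, and write $R=|S|=R(\boldsymbol N,\boldsymbol\rho)$. An instance is a pair $(\Phi,\Psi)$ of Boolean formulas. Its solutions are:

- all visible solutions;
- one copy of $z_{\boldsymbol e_0}$ for each satisfying assignment of $\Phi$;
- one copy of every $z_{\boldsymbol k}$ for each satisfying assignment of $\Psi$.

The encoding of a copy names its formula and contains its assignment. The oracle above is correct for every instance and runs in polynomial time.

Suppose that an algorithm as in the statement exists. Run it on $(\Phi,\Psi)$, and select one of the two formulas as follows.

1. If the output contains a hidden solution, select the formula that its assignment satisfies.
2. If the output consists of all $R$ visible solutions, select $\Psi$. Here $R<Rt^*$, so $t^*>1$. This excludes that $\Phi$ is satisfiable and $\Psi$ is not, since in that case the objective vectors are those of $I_{\rm few}$.
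3. If the output is a proper subset of the visible solutions, select $\Phi$. Here $\Psi$ is unsatisfiable, since otherwise the objective vectors are those of $I_{\rm all}$ and the output is not valid.

If at least one formula is satisfiable, then so is the selected one. To decide a formula $F$, apply this rule to the two formulas obtained by fixing its first variable, and repeat with the selected formula. Once all variables are fixed, the result is true if and only if $F$ is satisfiable. ◀

The bounds also show how much accuracy must be given up to obtain a smaller set.

▶ **Corollary 13.** *Consider generic algorithms that must work for all ranges $\boldsymbol U$, with the other parameters fixed.*

1. *Let $d=2$ and $\alpha=(1+\varepsilon)\beta$. Against a smallest $(1,\gamma)$-Pareto set, the optimal ratio is $\lceil\log(\beta\gamma)/\log(\alpha/\beta)\rceil$. For the standard benchmark, an integer ratio $k\ge2$ is attainable if and only if $\alpha\ge\beta^{(k+1)/(k-1)}$.*
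2. *Let $d\ge3$. The size of a valid output can be bounded by a function of $t^*$ alone if and only if $\beta_i\gamma_i\le1+\varepsilon$ for all $i$.*

**Proof.** Part 1 follows from Theorems 8 and 11, since $R(N,\rho)=\rho+1$.

For part 2, suppose first that $\beta_i\gamma_i>1+\varepsilon$ for some $i$. Then $\rho_i\ge1$, so $R(\boldsymbol N,\boldsymbol\rho)\ge\prod_{j\ne i}N_j$ is unbounded, and Theorem 11 applies with $t=1$.

Otherwise, run the framework with $\boldsymbol r=\boldsymbol\rho=\mathbf 0$. Slabs then contribute nothing. By induction on $j$, a successful Sweep$(j,t,J)$ returns no vector for $t=0$ and at most $t^{j-1}$ vectors for $t\ge1$. As in the proof of Theorem 8, Lemmas 5 and 6 give a valid set of size at most $(t^*)^{d-1}$ if $t^*\le N$. If $t^*>N$, the size is at most $\Pi_d\le(t^*)^{d-1}$. ◀

Bökler et al. [3] remark that the biobjective algorithm of [5] would turn an oracle accuracy $\beta$ into an output accuracy of roughly $\beta^3$. By part 1 with $k=2$, every generic algorithm with ratio 2 has this loss.

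Finally, the factor $1+\varepsilon$ between the sufficient and the necessary condition in [3, Thms. 6 and 7] cannot be removed in general.

▶ **Proposition 14.** *For every rational $\beta>1$, there is a biobjective problem with a polynomial-time $\beta$-RelaxedDualRestrict oracle for which no $(1,\beta)$-Pareto set can be computed in polynomial time, unless $\mathbf P=\mathbf{NP}$.*

**Proof.** An instance is a formula $\Psi$ with $n$ variables. For $1\le k\le2^n$, there is a solution $x_k$ with objective vector $(2^n+1-k,\beta k)$. For every such $k$ and every satisfying assignment $\sigma$, there is also a solution $(k,\sigma)$ with vector $(2^n+1-k,k)$. The oracle returns NO for $b<1$, and $x_k$ with $k=\min\{\lfloor b\rfloor,2^n\}$ otherwise.

The solution $x_k$ $(1,\beta)$-approximates $(k',\sigma)$ only if $k=k'$. Consider any $(1,\beta)$-Pareto set. If it contains an assignment, then $\Psi$ is satisfiable. If it contains all $x_k$, we can try all assignments in time polynomial in the sizes of the set and of $\Psi$. In the remaining case, $\Psi$ is unsatisfiable. ◀

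## 5 Applications

**Biobjective problems.** Corollary 10 applies to every problem in [3, Table 1], with the oracles given there and with unchanged accuracy. If an oracle runs in expected polynomial time, so does our framework. Table 1 lists three examples. In each of them, the bound on the number of calls to $\beta$-RelaxedDualRestrict improves from $\mathcal O(M)$ to $\mathcal O(\min\{M,|\mathcal P^{\min}|\log M\})$. Our lower bounds do not exclude better algorithms for these particular problems.

**Table 1** Size ratios for $\varepsilon=1/2$. Profits are replaced by their reciprocals, and $8/5$ is a rational upper bound on $e/(e-1)$.

| Problem | $\beta$ | Ratio in [3] | Corollary 10 |
|---|---|---|---|
| Facility Location (opening cost, radius) | $3$ | 8 | 7 |
| Unrooted Prize-Collecting TSP | $2$ | 6 | 5 |
| Prize-Collecting Set Cover | $8/5$ | 6 | 4 |

**More objectives.** Theorem 8 also gives a relative size guarantee for problems with arbitrarily accurate oracles, such as multiobjective Shortest Path and Spanning Tree (see [5]). Fix a rational target accuracy $\alpha>1$. Choose a common rational oracle accuracy $\beta\in(1,\alpha^{1/3}]$, and put $1+\varepsilon=\alpha/\beta$. Then all $\rho_i=1$. For every fixed $d$, we obtain in polynomial time a $(1,\alpha,\dots,\alpha)$-Pareto set that is at most $1+(d-1)N^{d-2}$ times as large as a smallest one. For $d=2$, this is the ratio 2 of [5].

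## References

1. Cristina Bazgan, Florian Jamain, and Daniel Vanderpooten. Approximate Pareto sets of minimal size for multi-objective optimization problems. *Operations Research Letters*, 43(1):1–6, 2015.
2. Jon L. Bentley and Andrew C.-C. Yao. An almost optimal algorithm for unbounded searching. *Information Processing Letters*, 5(3):82–87, 1976.
3. Fritz Bökler, Markus Chimani, and Henning Jasper. One-exact approximate Pareto sets for APX-hard multiobjective problems. In *Proc. ESA 2026*, volume 388 of *LIPIcs*, article 112, 2026. doi:10.4230/LIPIcs.ESA.2026.112.
4. Ilias Diakonikolas and Mihalis Yannakakis. Small approximate Pareto sets for biobjective shortest paths and other problems. *SIAM Journal on Computing*, 39(4):1340–1371, 2010.
5. Arne Herzel, Cristina Bazgan, Stefan Ruzika, Clemens Thielen, and Daniel Vanderpooten. One-exact approximate Pareto sets. *Journal of Global Optimization*, 80(1):87–115, 2021.
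6. Vladlen Koltun and Christos H. Papadimitriou. Approximately dominating representatives. *Theoretical Computer Science*, 371(3):148–154, 2007.
7. Fredrik Manne and Tor Sørevik. Partitioning an array onto a mesh of processors. In *Proc. PARA 1996*, volume 1184 of *LNCS*. Springer, 1996.
8. Christos H. Papadimitriou and Mihalis Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proc. FOCS 2000*, pages 86–92. IEEE, 2000.
9. Alan L. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Mathematical Systems Theory*, 13:55–65, 1979.
10. Sergei Vassilvitskii and Mihalis Yannakakis. Efficiently computing succinct trade-off curves. *Theoretical Computer Science*, 348(2–3):334–356, 2005.
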